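# How often must feature selection change its mind? Sharp bounds for LASSO with inexact input

Claude

*Autonomous unpublished manuscript*

**Abstract.** No algorithm that reads approximations to its input can always return the support of a LASSO minimiser. We determine how close an algorithm can come. Suppose that there are $N$ features and that some minimiser has at most $s$ non-zero entries. If the algorithm may revise its answer, then exactly $sN-\binom s2$ revisions are necessary and sufficient to reach a correct support. With randomisation, the optimal expected number is $s\ln N+(s-1)\ln\ln N+\mathcal O(s)$. If only one answer is allowed, but the algorithm may fail to halt, the optimal success probability is the reciprocal of the same expression. If it must halt, nothing beats a uniform guess in the worst case. Our randomised algorithms apply to ill-posed inputs. Their cost is polynomial in the dimensions and in the logarithms of the size of the data and of a condition number that is always finite.

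## 1. Introduction

To trust an algorithm, one has to know where it fails. For feature selection with the LASSO [19], Bastounis, Cucker and Hansen [3] located the failures precisely. Their condition number $\mathscr C_{\mathrm{UL}}$ is the reciprocal of the max-norm distance from the input to a change of support. Their algorithm returns the correct support when $\mathscr C_{\mathrm{UL}}$ is finite, and does not halt otherwise. They also proved that, on an open set containing an input with $\mathscr C_{\mathrm{UL}}=\infty$, no halting algorithm can guarantee a success probability above $1/2$.

Such inputs arise easily. It is enough that a selected feature appears twice in the data.

**Definition 1.1.** Fix a rational $\lambda>0$. For an input $\iota=(y,A)\in\mathbb R^m\times\mathbb R^{m\times N}$, let
$$
\mathsf{Sol}(\iota)=\operatorname*{argmin}_{x\in\mathbb R^N}\ \|Ax-y\|_2^2+\lambda\|x\|_1,\qquad \Xi(\iota)=\{\mathsf{supp}(x): x\in\mathsf{Sol}(\iota)\}.
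$$
An answer is *correct* if it belongs to $\Xi(\iota)$. We write $\Omega_s$ for the set of inputs having a minimiser with at most $s$ non-zero entries. For $s=\min\{m,N\}$ this is the whole input space.

**Remark 1.2 (Model of computation).** As in [3], an algorithm sees $\iota$ only through rational approximations, at any precision it requests. Its guarantees must hold for every admissible choice of approximations. See §4.

Since one answer that is always right is out of reach, we ask:

> *If an algorithm may withdraw a selection after reading more digits, how many withdrawals are needed to be right in the end on every input? If it may answer only once, how likely can it be to be right?*

A *revision* is the replacement of one answer by another. An algorithm *converges* on an input if, almost surely, its answer is eventually constant and correct. A *one-shot* algorithm never revises: it either halts with an answer or runs forever. Let $p_s$ be the supremum of the probabilities of halting with a correct answer that a one-shot algorithm can guarantee on all of $\Omega_s$.

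## 2. Main result

Set
$$
d_s=sN-\binom s2,\qquad \Lambda_s=s\ln N+(s-1)\ln(1+\ln N).
$$
We write $\|\iota\|_{\max}$ for the largest modulus of an entry of $y$ or $A$, and $[\![\iota]\!]=\max\{1,\|\iota\|_{\max}\}$. In §6 we define a condition number $\mathscr G(\iota)$ that is finite for every input.

**Theorem 2.1.** *Let $N\ge2$ and $1\le s\le\min\{m,N\}$.*

1. *There is a deterministic algorithm, independent of $s$, that converges on all inputs and makes at most $d_s$ revisions on $\Omega_s$. Every deterministic algorithm that converges on $\Omega_s$ can be forced to make $d_s$ revisions there.*

2. *There is a randomised algorithm, independent of $s$, that converges on all inputs and makes at most $\Lambda_s+8s$ revisions in expectation on $\Omega_s$. No randomised algorithm that converges on $\Omega_s$ guarantees a bound below $\Lambda_s-17s$.*

3. *We have*
$$\Lambda_s-16s\ \le\ 1/p_s\ \le\ \Lambda_s+9s .$$
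*Among one-shot algorithms that halt almost surely on $\Omega_s$, the best guaranteed success probability is exactly $1/\sum_{k=0}^s\binom Nk$.*

4. *The algorithm in (2) gives its final answer in time polynomial in $m$, $N$, the bit size of $\lambda$, $\log[\![\iota]\!]$ and $\log\mathscr G(\iota)$. There is a one-shot algorithm that, given $s$, halts with a correct answer within such a time with probability at least $1/(\Lambda_s+9s)$ on every $\iota\in\Omega_s$.*

**Remark 2.2 (The price of having to halt).** Take $N=10^4$ and $s=10$. A halting algorithm cannot guarantee a success probability of $10^{-33}$, while one that may run forever guarantees $1/204$. A deterministic algorithm needs $99\,955$ revisions in the worst case, while a randomised one needs fewer than $194$ on average.

**Remark 2.3 (What is not claimed).** Our algorithms do not certify their answers, which is impossible by [3]. The algorithm in (1) uses quantifier elimination, and we claim no useful bound on its running time. The constants in the $\mathcal O(s)$ terms have not been optimised.

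### 2.1. Connection to previous work

*Condition and feature selection.* The problem and the model come from [3], and [4] treats random data. Part (3) replaces the bound $1/2$ of [3] by the optimal one on $\Omega_s$, and in particular on the whole input space. By Proposition 6.2, the time in part (4) is polynomial in $\log\mathscr C_{\mathrm{UL}}$ when this is finite. Condition measures for degenerate polyhedral problems appear in [10].

*Generalised hardness of approximation.* Bastounis, Hansen and Vlačić [5, Theorem 3.3] discovered that permission not to halt can help. For computing minimisers on specially constructed input classes, they show that halting algorithms cannot exceed probability $1/2$, while the optimum without halting is $2/3$. Part (3) shows that for LASSO supports the gap is exponential.

*Degrees of discontinuity.* Counting revisions goes back to Putnam [18]. For real inputs see [7], and for randomised computation see [8]. The derived sets in §7.2 are Hertling's levels of discontinuity [12]. Ziegler [21] used nested perturbations to find the exact amount of discrete advice needed for several problems in linear algebra, and our lower bounds also use nested perturbations. The new points in part (1) are a reduction to Gram matrices, which removes $m$ from the dimension count, and a family of inputs attaining that count.

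*Online algorithms.* Sampling among unrefuted candidates with prior weights is classical [2, 15]. So are the coupling in Lemma 7.4 [9, 13] and the trade between several guesses and success probability [17]. An adversary who removes lives at random appears in [1]. The $\ln\ln N$ term comes from the double Dixie cup problem [16]. The additional difficulty here is that a wrong support can become correct again after a further perturbation.

## 3. Examples

**Example 3.1.** Let $m=N=s=2$ and $\lambda=2$, and let $\tau,\alpha,\beta>0$ be small.

| $y^{\mathrm T}$ | first row of $A$ | second row of $A$ | correct answers |
|---|---|---|---|
| $(1,0)$ | $(1,1)$ | $(0,0)$ | $\varnothing$ |
| $(1+\tau,0)$ | $(1,1)$ | $(0,0)$ | $\{1\},\{2\},\{1,2\}$ |
| $(1+\tau,0)$ | $(1,1)$ | $(\alpha,0)$ | $\{2\}$ |
| $(1+\tau,0)$ | $(1,1)$ | $(\alpha,-\beta)$ | $\{1,2\}$ |

By symmetry, assume that the algorithm's answer to the second input contains $1$. Each perturbation can be hidden below the precision read so far. This forces $d_2=3$ revisions, during which feature $1$ is selected, discarded and selected again.

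**Example 3.2.** The experiments in [3] use a single measurement, so $s=1$. In this case the optimum is exactly
$$p_1=\Big(1+\sum_{a=1}^N\frac1a\Big)^{-1}.$$
We verify this in §7.6.

## 4. Preliminaries on the computational model

A *representation* of $\iota$ is a sequence $\iota^1,\iota^2,\dots$ of rational inputs with $\|\iota^n-\iota\|_{\max}\le2^{-n}$, whose entries have $\mathcal O(n+\log[\![\iota]\!])$ bits. It is fixed before the algorithm makes any random choice.

Our algorithms are Turing machines with access to a representation. The randomised ones may draw a uniform integer from a given range, at a cost equal to the bit length of the range.

Our lower bounds hold for *general algorithms*. A general algorithm $\Gamma$ assigns to each finite sequence $\sigma$ of rational inputs a current answer $\Gamma(\sigma)$. This is either a subset of $[N]=\{1,\dots,N\}$ or the symbol $\bot$, meaning that no answer has yet been given. A randomised general algorithm is a random map of this kind. No computability is assumed.

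Say that $\sigma=(\iota^1,\dots,\iota^k)$ *fits* $\iota$ if $\|\iota^n-\iota\|_{\max}<2^{-n}$ for all $n\le k$. In that case:

- **(E1)** $\sigma$ fits every input sufficiently close to $\iota$.
- **(E2)** $\sigma$ extends to a representation of $\iota$ all of whose initial segments fit $\iota$. For $n>k$, round each entry to the nearest multiple of $2^{-n}$.

## 5. Standard facts about the unconstrained LASSO

Put $\mu=\lambda/2$, and let $a_j$ be the $j$th column of $A$. For $T\subseteq[N]$ define
$$
\phi_T(\iota)=\min\{\|Ax-y\|_2^2+\lambda\|x\|_1:\mathsf{supp}(x)\subseteq T\},\qquad\phi=\phi_{[N]} .
$$
The first two facts below can be found in [3, 20].

**(UL1)** Minimisers exist and satisfy $\|x\|_1\le\|y\|_2^2/\lambda$. They all have the same $Ax$ and the same $\|x\|_1$. One of them has at most $\min\{m,N\}$ non-zero entries.

**(UL2)** A vector $x$ is a minimiser if and only if $z=A^{\mathrm T}(y-Ax)/\mu$ satisfies $\|z\|_\infty\le1$ and $z_j=\mathsf{sgn}(x_j)$ on $\mathsf{supp}(x)$.

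**(UL3)** If $\|\iota\|_{\max},\|\iota'\|_{\max}\le H$, then for every $T$,
$$|\phi_T(\iota)-\phi_T(\iota')|\le K\|\iota-\iota'\|_{\max},\qquad K=2mH(1+mH^2/\lambda)^2 .$$
Indeed, the two objectives differ by at most this amount on $\{\|x\|_1\le mH^2/\lambda\}$. It follows that limits of minimisers are minimisers. By (UL1), $Ax$ and $\|x\|_1$ are therefore continuous functions of $\iota$.

**(UL4)** For rational $\iota$, the value $\phi_T(\iota)$ is the optimum of a convex quadratic program. It is rational and can be computed exactly in polynomial time [14].

## 6. Conditioning of ill-posed inputs

**Definition 6.1.** A set $T$ is *sufficient* for $\iota$ if $\phi_T(\iota)=\phi(\iota)$, that is, if it contains the support of a minimiser. We define
$$
\mathscr G(\iota)=\max\Big(\{1\}\cup\big\{(\phi_T(\iota)-\phi(\iota))^{-1}:T\text{ is not sufficient}\big\}\Big).
$$

A sufficient set that is minimal under inclusion is a correct answer. By (UL3), sufficiency of $T$ is a closed condition on $\iota$, so each $\Omega_s$ is closed. The number $\mathscr G(\iota)$ is always finite. By (UL4), its logarithm is polynomially bounded in the bit size when $\iota$ is rational.

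**Proposition 6.2.** *If $\mathscr C_{\mathrm{UL}}(\iota)<\infty$, then $\mathscr G(\iota)\le\max\{1,\ 2\lambda^{-1}\|A\|_{\max}^2\,\mathscr C_{\mathrm{UL}}(\iota)^2\}$.*

## 7. Proofs of the stated results

### 7.1. Proof of Proposition 6.2

Let $\delta=1/\mathscr C_{\mathrm{UL}}(\iota)$ and $a=\|A\|_{\max}$. There is a set $S$ such that $\Xi=\{S\}$ at all inputs at distance less than $\delta$ from $\iota$. Suppose that $T$ is not sufficient, and choose $j\in S\setminus T$. The input $(y,0)$ has minimiser $0$, so $\delta\le a$.

Put $\varepsilon=\delta/(2a)$. Obtain $A'$ from $A$ by multiplying column $j$ by $1-\varepsilon$, and let $x'\in\mathsf{Sol}(y,A')$. By (UL2), setting $x_j'$ to zero gives a minimiser for $(y-x'_ja'_j,A')$. Its support is not $S$, so this input is at distance at least $\delta$ from $\iota$. Since $\|A'-A\|_{\max}\le\delta/2$, we get $|x'_j|\ge\delta/a$.

Multiplying $x'_j$ by $1-\varepsilon$ gives a vector $x''$ with $Ax''=A'x'$. Hence
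$$
\phi_T(\iota)=\phi_T(y,A')\ge\phi(y,A')\ge\phi(\iota)+\lambda\varepsilon|x'_j|\ge\phi(\iota)+\frac{\lambda\delta^2}{2a^2}.\qquad\square
$$

### 7.2. Proof of Theorem 2.1, part (1): the algorithm

Let a space $X$ carry a map $g$ into a finite set. Write $\partial X$ for the set of points at which $g|_X$ is not locally constant. It is closed in $X$. Put $\partial^0X=X$ and $\partial^{k+1}X=\partial(\partial^kX)$.

**Lemma 7.1.** *Let $X\subseteq\mathbb R^n$.*

- *(a) If $X\neq\varnothing$ and the fibres of $g$ are semialgebraic, then $\partial X$ is semialgebraic and $\dim\partial X<\dim X$, where $\dim\varnothing=-1$.*
- *(b) If $h:Y\to X$ is continuous and $Y$ carries $g\circ h$, then $h(\partial^kY)\subseteq\partial^kX$.*
- *(c) There is a countable $Y\subseteq X$ such that $\partial^kY\ne\varnothing$ whenever $\partial^kX\ne\varnothing$.*

*Proof.* (a) The set $\partial X$ is first-order definable. It lies in the union of the sets $\overline F\setminus F$ over the non-empty fibres $F$, and $\dim(\overline F\setminus F)<\dim F$ by [6, Proposition 2.8.13].

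(b) If $g$ is constant near $h(p)$, then $g\circ h$ is constant near $p$. Now use induction.

(c) Let $Y$ contain a countable dense subset of every fibre of $g$ in every $\partial^kX$. We show by induction that $Y\cap\partial^kX\subseteq\partial^kY$. A point $p\in Y\cap\partial^{k+1}X$ is a limit of points of $\partial^kX$ with values different from $g(p)$. By density, these points can be taken in $Y\cap\partial^kX\subseteq\partial^kY$. Hence $p\in\partial^{k+1}Y$. $\square$

Fix an ordering of the subsets of $[N]$ in which smaller sets come first. Let $f(\iota)$ be the first sufficient set. Then $f(\iota)\in\Xi(\iota)$, and the fibres of $f$ are semialgebraic and defined over $\mathbb Q$. Sets of inputs will carry the map $f$.

**Lemma 7.2.** *For $0\le s\le\min\{m,N\}$ we have $\partial^{d_s+1}\Omega_s=\varnothing$.*

*Proof.* The map $f$ is constant on $\Omega_0$, so let $s\ge1$. The set $X=\Omega_s\setminus\Omega_0$ is open in $\Omega_s$. It suffices to prove $\partial^{d_s}X=\varnothing$, since then $\partial^{d_s}\Omega_s\subseteq\Omega_0$.

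For $\iota\in X$, take a minimiser $x$. Put $b=Ax$ and $t=\|x\|_1>0$, and let $z$ be as in (UL2). The vectors
$$v_j(\iota)=t\,z_ja_j-b$$
do not depend on the choice of $x$ and are continuous in $\iota$. We claim that
$$
T\text{ is sufficient}\iff0\in\operatorname{conv}\{v_j(\iota):j\in T\}.\tag{7.1}
$$
If a minimiser $x$ is supported in $T$, then $\sum_j(|x_j|/t)v_j=Ax-b=0$. Conversely, suppose $\sum_j\alpha_jv_j=0$ for a probability vector $\alpha$ supported in $T$. Then $x'_j=t\alpha_jz_j$ satisfies $Ax'=b$ and $\|x'\|_1\le t$, so $x'$ is a minimiser. This proves (7.1).

Take a countable $Y\subseteq X$ as in Lemma 7.1(c). Choose $\Pi\in\mathbb R^{s\times m}$ that is injective on the span of any $s$ of the vectors $v_j(\iota)$, for every $\iota\in Y$. These are countably many conditions, and each holds for almost every $\Pi$. Let $h(\iota)$ be the Gram matrix of $\Pi v_1(\iota),\dots,\Pi v_N(\iota)$. For $\iota\in Y$ and $|T|\le s$, (7.1) says that $T$ is sufficient exactly when $\ker h(\iota)$ contains a probability vector supported in $T$.

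Let $\mathcal X$ be the set of real symmetric $N\times N$ matrices of rank at most $s$ whose kernel contains a probability vector with at most $s$ non-zero entries. Let $g$ send such a matrix to the first set supporting such a vector. Then $h:Y\to\mathcal X$ is continuous, and $f=g\circ h$ on $Y$.

The complex symmetric matrices of rank at most $s$ form an irreducible variety of dimension
$$\binom{N+1}2-\binom{N-s+1}2=d_s$$
(see [11]). No principal $s\times s$ minor vanishes identically on this variety, as diagonal matrices show. At each point of $\mathcal X$, one of these minors vanishes. Hence $\dim\mathcal X\le d_s-1$.

Parts (a), (b) and (c) of Lemma 7.1 now show, in turn, that $\partial^{d_s}\mathcal X$, $\partial^{d_s}Y$ and $\partial^{d_s}X$ are empty. $\square$

For $k\ge-1$ define the closed sets
$$F_k=\bigcup_{s=0}^{\min\{m,N\}}\partial^{\max\{d_s-k,\,0\}}\Omega_s .$$
They increase with $k$, and $\Omega_s\subseteq F_{d_s}$. Lemma 7.2 gives $F_{-1}=\varnothing$.

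The set $F_k\setminus F_{k-1}$ is the union of the relatively closed sets $\partial^{d_s-k}\Omega_s\setminus F_{k-1}$ with $d_s\ge k$. Each of these avoids $\partial^{d_s-k+1}\Omega_s$, so $f$ is locally constant on it. As there are finitely many of them, $f$ is locally constant on $F_k\setminus F_{k-1}$.

The algorithm is as follows. Let $B_n$ be the compact box of inputs within $2^{-i}$ of $\iota^i$ for all $i\le n$. At stage $n$, find the least $k=k_n$ with $B_n\cap F_k\ne\varnothing$. If $f$ is constant on $B_n\cap F_k$, adopt that value as the answer. Otherwise change nothing. Both steps are decidable by the Tarski–Seidenberg theorem.

The boxes are nested, so $k_n$ is non-decreasing and at most one answer is adopted for each of its values. On $\Omega_s$ we have $0\le k_n\le d_s$, which gives at most $d_s$ revisions.

Finally, suppose $\iota\in F_k\setminus F_{k-1}$. For large $n$, the box $B_n$ misses $F_{k-1}$ and $f$ equals $f(\iota)$ on $B_n\cap F_k$. So the algorithm converges. $\square$

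### 7.3. Proof of Theorem 2.1, part (1): the lower bound

All our lower bounds use one family of inputs. Let $\tau\ge0$, and let $V\in(-1,1)^{s\times N}$ have a non-negative last row. Define $\iota(\tau,V)$ by
$$
y=(\mu+\tau)e_1,\qquad a_j=(1-V_{sj},\,V_{1j},\dots,V_{s-1,j},\,0,\dots,0)^{\mathrm T}.
$$

**Lemma 7.3.** *If $Q=\{x\ge0:Vx=0,\ \sum_jx_j=\tau\}$ is non-empty, then $\mathsf{Sol}(\iota(\tau,V))=Q$.*

*Proof.* For $x\in Q$ we have $Ax=\tau e_1$, so $z_j=1-V_{sj}\in(0,1]$. The last row of $V$ vanishes on $\mathsf{supp}(x)$, so (UL2) holds. Any other minimiser $x'$ has $Ax'=\tau e_1$ and the same $z$. It is therefore non-negative and vanishes where $V_{sj}>0$. The equation $Ax'=\tau e_1$ then gives $x'\in Q$. $\square$

Let $1\le k\le s$. Take distinct indices $j_1,\dots,j_{k-1}$, put $J_l=[N]\setminus\{j_1,\dots,j_{l-1}\}$, and let $D\subsetneq J_k$. Suppose that $\tau>0$ and that the non-zero entries of $V$ are exactly the following:

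- for $l<k$, row $l$ is negative at $j_l$ and positive on $J_{l+1}$;
- row $k$ is positive on $D$.

For $x\in Q$, row $k$ forces $x$ to vanish on $D$. Rows $k-1,\dots,1$ successively express $x_{j_l}$ as a combination, with positive coefficients, of the $x_j$ with $j\in J_{l+1}$. Hence
$$
\Xi(\iota(\tau,V))=\big\{\{j_1,\dots,j_{k-1}\}\cup T:\ \varnothing\ne T\subseteq J_k\setminus D\big\}.\tag{7.2}
$$
In particular, these inputs lie in $\Omega_s$.

Take a deterministic algorithm that converges on $\Omega_s$. We alternate two moves. Using (E2), we supply approximations to the current input until the answer is correct. Using (E1), we then perturb the input so slightly that the approximations supplied still fit it.

Start at $\iota(0,0)$, whose only correct answer is $\varnothing$. Make $\tau$ positive. This gives (7.2) with $k=1$ and $D=\varnothing$, and forces a revision.

While $|J_k\setminus D|\ge2$, choose $j\in J_k\setminus D$ in the current answer and make $V_{kj}$ positive. This adds $j$ to $D$ and forces a revision. After $N-k$ such steps, one index $j_k$ remains and the answer is $\{j_1,\dots,j_k\}$.

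If $k<s$, make $V_{kj_k}$ negative. This gives (7.2) with $k+1$ in place of $k$ and $D=\varnothing$, and again forces a revision. Continuing in this way, the total is $\sum_{k=1}^s(N-k+1)=d_s$. $\square$

### 7.4. Proof of Theorem 2.1, parts (2)–(4): the algorithms

#### 7.4.1. Following a shrinking family of sets

A family of subsets of $[N]$ is *upward closed* if it contains every superset of each of its members. Put
$$\ell=\lceil\ln N\rceil+3,\qquad\eta=\frac1{N\ell},\qquad\theta=(1+\eta)^N-1\le\frac1{\ell-1}.$$
Give a set $T$ the weight $w(T)=\eta^{|T|}$, and give a family the sum of the weights of its members. Let $T_1,T_2,\dots$ be independent random sets with law $w/(1+\theta)$. Equivalently, each index is included independently with probability $1/(N\ell+1)$.

**Lemma 7.4.** *Let $\mathcal U_1\supseteq\mathcal U_2\supseteq\cdots$ be upward closed families, each containing a set of size at most $s$. Let $M_i$ be the family of minimal members of $\mathcal U_i$, and let $\widehat T_i$ be the first term of $T_1,T_2,\dots$ that lies in $M_i$. Then*
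$$\sum_i\mathbb P(\widehat T_i\ne\widehat T_{i+1})\le\Lambda_s+7s .$$

*Proof.* Put $R_i=M_i\setminus M_{i+1}$. Each member of $M_{i+1}\setminus M_i$ strictly contains a member of $M_i$, and that member must lie in $R_i$. The strict supersets of a set $T$ have total weight at most $\theta w(T)$. Hence
$$w(M_{i+1}\setminus M_i)\le\theta w(R_i),\qquad w(M_{i+1})\le w(M_i)-(1-\theta)w(R_i).$$
If $\widehat T_i\ne\widehat T_{i+1}$, then the first term lying in $M_i\cup M_{i+1}$ lies in the symmetric difference. Therefore
$$
\mathbb P(\widehat T_i\ne\widehat T_{i+1})\le\frac{(1+\theta)w(R_i)}{w(M_i)}\le\frac{1+\theta}{1-\theta}\,\ln\frac{w(M_i)}{w(M_{i+1})}.
$$
The indices with $M_i=\{\varnothing\}$ contribute at most $1$ in total. For the others, $\eta^s\le w(M_i)\le\theta$. So the sum is at most
$$1+\frac{1+\theta}{1-\theta}\ln(\theta\eta^{-s}).$$

Put $L=1+\ln N$, so that $L+2\le\ell\le3L$. Then $\frac{1+\theta}{1-\theta}\le\frac\ell{\ell-2}\le1+\frac2L$, and
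$$\ln(\theta\eta^{-s})\le s\ln N+(s-1)\ln\ell+\ln\tfrac\ell{\ell-1}\le\Lambda_s+s\ln3\le2sL .$$
The sum is thus at most $1+\Lambda_s+s\ln3+4s\le\Lambda_s+7s$. $\square$

#### 7.4.2. A subroutine for refuting sets

From $\iota^1$, compute an integer $H=\mathcal O([\![\iota]\!])$ bounding the entries of $\iota$ and of all the $\iota^n$. Take $K$ from (UL3). In *round* $i=1,2,\dots$, put $\varepsilon_i=2^{-N^i}$ and read the approximation $\tilde\iota_i=\iota^n$ with $n=N^i+\lceil\log_2K\rceil$. Define
$$
\mathcal U_i=\{T:\ \phi_T(\tilde\iota_l)\le\phi(\tilde\iota_l)+2\varepsilon_l\ \text{ for all }l\le i\}.
$$
These families decrease and are upward closed. By (UL3), they contain all sufficient sets, and every $T\in\mathcal U_i$ satisfies $\phi_T(\iota)\le\phi(\iota)+4\varepsilon_i$.

Let $i^*$ be the first round with $2^{N^{i^*}}>4\mathscr G(\iota)$. For $i\ge i^*$, the family $\mathcal U_i$ consists exactly of the sufficient sets, so $M_i\subseteq\Xi(\iota)$. Moreover,
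$$N^{i^*}\le N\,(2+\log_2\mathscr G(\iota)).\tag{7.3}$$

By (UL4), membership in $\mathcal U_i$ can be tested in time polynomial in $N^i$, $m$, $\log H$ and the bit size of $\lambda$. Membership in $M_i$ takes at most $N+1$ such tests. A member of $M_i$ can also be found *greedily*: start from $[N]$, and delete each index in turn if the result stays in $\mathcal U_i$.

#### 7.4.3. The convergent algorithm

Round $i$ consists of the following steps.

1. If there is a current answer and it belongs to $\mathcal U_i$, keep it.
2. Otherwise, adopt the first of $T_1,\dots,T_{N^{4i}}$ that belongs to $M_i$.
3. If there is no such term, adopt the greedy member of $M_i$.

A minimal member of $\mathcal U_{i-1}$ that survives in $\mathcal U_i$ is still minimal. So after round $i$ the answer belongs to $M_i$, and after round $i^*$ it is correct and final. By (7.3), this happens within the time stated in part (4).

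Let $\iota\in\Omega_s$. Call round $i$ *bad* if none of $T_1,\dots,T_{N^{4i}}$ belongs to $M_i$. Since $\ell\le N^2$, each term belongs to $M_i$ with probability at least $\eta^s/2\ge N^{-4s}$. The expected number of bad rounds is therefore at most
$$s-1+\sum_{i\ge s}\exp(-N^{4(i-s)})\le s .$$

An abandoned answer is never adopted again, and an answer adopted in a round $i$ that is not bad equals $\widehat T_i$. So the number of revisions is at most the number of bad rounds plus the number of changes of $\widehat T_i$. By Lemma 7.4, its expectation is at most $\Lambda_s+8s$.

#### 7.4.4. The one-shot algorithm

For $i<s$, let $\pi_i$ be the point mass at the greedy member of $M_i$. For $i\ge s$, let $\pi_i$ be the normalisation of $w$ on the members of $M_i$ of size at most $s$. These can be listed with polynomially many tests in $N^i$.

For $i\ge s$, apply Lemma 7.4 to the upward closed families generated by the members of $\mathcal U_i$ of size at most $s$. The resulting $\widehat T_i$ has law $\pi_i$. The lemma therefore bounds the sum of the total variation distances between consecutive $\pi_i$. The first $s$ rounds contribute at most $1$ each, so, with $\pi_0=0$,
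$$\sum_{i\ge1}\sum_S(\pi_i(S)-\pi_{i-1}(S))_+\le\Lambda_s+8s .$$

Apply Lemma 8.1 below with a rational $\beta\in[\Lambda_s+8s,\Lambda_s+9s]$. Since $\pi_{i^*}$ is supported on $\Xi(\iota)$, the algorithm halts correctly by round $i^*$ with probability at least $1/\beta$. All its random choices have rational probabilities of polynomial bit size. This proves the upper bound on $1/p_s$ and completes part (4). $\square$

### 7.5. Proof of Theorem 2.1, parts (2) and (3): the lower bounds

#### 7.5.1. Halting algorithms

Put $C=\sum_{k\le s}\binom Nk$. A uniform guess among the sets of size at most $s$ succeeds with probability at least $1/C$.

Conversely, let $\Gamma$ halt almost surely and let $\varepsilon>0$. By (E2), there is a $\sigma$ fitting $\iota(0,0)$ with $\mathbb P(\Gamma(\sigma)=\bot)\le\varepsilon$. Some $S$ with $|S|\le s$ has $\mathbb P(\Gamma(\sigma)=S)\le1/C$.

There are inputs arbitrarily close to $\iota(0,0)$ whose only correct answer is $S$. For $S=\varnothing$, take $\iota(0,0)$ itself. Otherwise use (7.2) with $k=|S|$ and $|J_k\setminus D|=1$. By (E1) and (E2), $\sigma$ extends to a representation of such an input. On it, $\Gamma$ succeeds with probability at most $1/C+\varepsilon$.

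#### 7.5.2. A random sequence of perturbations

For algorithms that need not halt we use Proposition 8.2 below. The nodes of its tree are the possible histories of the following process.

Split $[N]$ into sets $I_1$ and $I_2$ of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. There are $s$ phases. Phase $k$ selects a *winner* $j_k\in I_k$, and we put $I_{k+2}=I_k\setminus\{j_k\}$. Thus $|I_k|=\lceil(N-k+1)/2\rceil\ge1$ for $k\le s$.

In phase $k$, each element of $I_k$ is *fresh*, *marked* or *dead*. It is *alive* if it is not dead. The phase runs as follows.

- At the *start node*, all elements are fresh. Choose a uniformly random $Z\subseteq I_k$ of size $n_k=\max\{1,\lfloor|I_k|/5\rfloor\}$. The other elements of $I_k$ die.
- While $a\ge2$ elements are alive, we are at a *race node*, and a uniformly random alive element is *hit*. If $k<s$, a hit marks a fresh element and kills a marked one. If $k=s$, every hit kills.
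- When one element is alive, we are at an *end node* and that element is $j_k$. If $k<s$, the start node of phase $k+1$ follows.

A race node $u$ has weight $c_u=1/a$, and all other nodes have weight $0$. So the weight of a race node is the probability that a given alive element is hit there.

For a node $u$ of phase $k$, let $\mathcal I_u$ consist of the inputs $\iota(\tau,V)$ with $\tau>0$ that satisfy two conditions. First, the non-zero entries of $V$ are exactly these:

- for $l<k$, row $l$ is negative on $I_l$ and positive on $I_{l+1}$;
- row $k$ is positive on $I_{k+1}$;
- if $k<s$, row $k$ is negative on the marked and dead elements of $I_k$, and row $k+1$ is positive on the dead ones;
- if $k=s$, row $s$ is also positive on the dead elements of $I_s$.

Second,
$$\text{within each row, every negative entry has smaller modulus than every positive entry.}\tag{7.4}$$

A step of the process only turns zero entries into non-zero ones. New positive entries appear only in rows without negative entries. Hence the new entries can be taken arbitrarily small while (7.4) is preserved. This shows that $\mathcal I_u\subseteq\overline{\mathcal I_{u'}}$ for every child $u'$ of $u$.

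Let $\mathcal A_u$ be the family of sets $S$ such that

- (a) $j_1,\dots,j_{k-1}\in S$;
- (b) $S\cap I_k$ is non-empty and all its elements are alive;
- (c) $S$ meets $I_{k+1}$ if and only if $S$ contains a marked element of $I_k$.

**Lemma 7.5.** *Every $\iota\in\mathcal I_u$ lies in $\Omega_s$ and satisfies $\Xi(\iota)\subseteq\mathcal A_u$.*

*Proof.* For $x\ge0$, write $\xi_l=\sum_{j\in I_l}x_j$.

We first construct a point of $Q$. Take an alive $j\in I_k$ and set $x_j=1$. If $j$ is marked, then $k<s$. In that case also choose $j'\in I_{k+1}$ and set $x_{j'}=|V_{kj}|/V_{kj'}<1$. Set the other coordinates in $I_k\cup I_{k+1}$ to zero. Rows $k,\dots,s$ do not involve the earlier winners, and they are now satisfied. Also $\xi_k>\xi_{k+1}$.

For $l=k-1,\dots,1$, define $x_{j_l}$ by row $l$:
$$|V_{lj_l}|\,x_{j_l}=\sum_{i\in I_{l+1}}V_{li}x_i-\sum_{i\in I_{l+2}}|V_{li}|\,x_i .$$
The right side is positive by (7.4) and $\xi_{l+1}>\xi_{l+2}$. Row $l$ and (7.4) then give $\xi_l>\xi_{l+1}$, so the construction continues. After scaling, we have a point of $Q$ with at most $s$ non-zero entries. By Lemma 7.3, $\mathsf{Sol}(\iota)=Q$ and $\iota\in\Omega_s$.

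Now take any $x\in Q$. For $l\le k$, row $l$ and (7.4) show that $\xi_{l+1}>0$ implies $\xi_l>\xi_{l+1}$. For $l<k$, row $l$ also shows that $\xi_l>0$ implies $\xi_{l+1}>0$. Since $\xi_1+\xi_2=\tau>0$, we obtain
$$\xi_1>\xi_2>\dots>\xi_{k+1}\ge0 .$$
Thus $x_{j_l}=\xi_l-\xi_{l+2}>0$ for $l<k$, which is (a). Next, $\xi_k>0$, and the non-negative row $\min\{k+1,s\}$ forces $x$ to vanish on the dead elements. This is (b). Row $k$ now gives (c). $\square$

#### 7.5.3. No answer stays correct for long

Let $W(u,S)$ be the expected total weight of the nodes $u'$ with $S\in\mathcal A_{u'}$ that the process visits when started at $u$, including $u$ itself.

**Lemma 7.6.** *We have $W(u,S)\le1$ at every node, and $W(u,S)\le1/4$ at start nodes.*

*Proof.* Use backward induction on the phase $k$ of $u$. Write $W=W_0+W_1$, where $W_0$ comes from phase $k$ and $W_1$ from later phases. Let $q$ be the probability, given $u$, that $j_k\in S$. By (a) and the induction hypothesis, $W_1\le q/4$. By (a) and (b), $W_1=0$ if $S$ misses $I_{k+1}$.

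Let $u$ be a race node or an end node. If (b) fails at $u$, it fails for the rest of the phase, and $W\le1/4$. Otherwise there are three cases.

*Case 1: $S$ misses $I_{k+1}$.* Fix $j\in S\cap I_k$. A node counts towards $W_0$ only if $j$ is fresh there. So $W_0$ is at most the expected number of hits that $j$ receives while fresh. Hence $W=W_0\le1$.

*Case 2: $S$ meets $I_{k+1}$, and $S\cap I_k=\{j\}$.* A node counts only if $j$ is marked there. So $W_0$ is at most the probability that $j$ dies, which is $1-q$. Hence $W\le1-q+q/4\le1$.

*Case 3: $S$ meets $I_{k+1}$, and $|S\cap I_k|\ge2$.* Condition on the first node that counts, if there is one. At that node, choose a marked $j\in S\cap I_k$ and another $j'\in S\cap I_k$. Further nodes of the phase count only while both are alive. So $2W_0$ is at most the expected number of hits on this pair while both are alive. The first such hit falls on $j$, and kills it, with probability $1/2$. A second such hit always kills. Hence $2W_0\le3/2$, and $W\le3/4+1/4=1$.

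Now let $u$ be a start node. By symmetry, $q=|S\cap I_k|/|I_k|$. Phase $k$ contributes only if $n_k\ge2$ and $\varnothing\ne S\cap I_k\subseteq Z$. This requires $q\le1/5$ and has probability at most $1/5$. Therefore
$$W\le\max\{\tfrac14,\ \tfrac15+\tfrac1{20}\}=\tfrac14 .\qquad\square$$

#### 7.5.4. The total weight

**Lemma 7.7.** *The expected total weight of the nodes visited is at least $\Lambda_s-16s$.*

*Proof.* Phase $s$ has weight $\sum_{a=2}^{n_s}1/a\ge\ln n_s-1$.

For $k<s$, generate the hits by independent Poisson processes of rate $1$, one for each of the $n=n_k$ elements of $Z$. The mean time spent at a race node equals its weight. So the expected weight of the phase is $\mathbb E\,\Theta$, where $\Theta$ is the first time at which only one element is alive.

The number of elements with fewer than two hits at time $t$ is binomial with mean $\nu(t)=n(1+t)e^{-t}$. We have $\mathbb P(\Theta\le t)\le4/\nu(t)$, by Chebyshev's inequality if $\nu(t)\ge2$ and trivially otherwise. Put $\psi=\psi(n)=\ln n+\ln(1+\ln n)$. Since $(1+\psi)/(1+t)\le1+\psi-t$ on $[0,\psi]$,
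$$
\mathbb E\,\Theta\ \ge\ \psi-\frac4n\int_0^\psi\frac{e^t}{1+t}\,dt\ \ge\ \psi-\frac{8e^\psi}{n(1+\psi)}\ \ge\ \psi-8 .
$$

Now $\Lambda_s=(s-1)\psi(N)+\ln N$ and $\psi(N)-\psi(n)\le2\ln(N/n)$. Also $n_k\ge(N-k+1)/20$ and $\prod_{k\le s}(N-k+1)\ge(N/e)^s$. So the expected total weight is at least
$$\Lambda_s-8s-2\sum_{k=1}^s\ln\frac N{n_k}\ \ge\ \Lambda_s-8s-2s(1+\ln20)\ \ge\ \Lambda_s-16s .\qquad\square$$

Lemmas 7.5–7.7 and Proposition 8.2 give $1/p_s\ge\Lambda_s-16s$. If an algorithm converges on $\Omega_s$ with at most $R$ expected revisions, Lemma 8.1 gives $1+R\ge1/p_s$. Hence $R\ge\Lambda_s-17s$. This completes the proof of Theorem 2.1. $\square$

### 7.6. Verification of Example 3.2

Let $s=1$ and $\beta=1+\sum_{a=1}^N1/a$. The distribution $\pi_i$ of §7.4.4 is the point mass at $\varnothing$ as long as $\varnothing\in\mathcal U_i$. Afterwards it is uniform on a shrinking family of singletons. Its positive increments therefore sum to at most $2+\sum_{a=2}^N1/a=\beta$. Lemma 8.1 gives $p_1\ge1/\beta$.

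For the converse, apply Proposition 8.2 with $\mathcal A_u$ equal to the family of correct answers. The root is $\iota(0,0)$ and has weight $1$. It is followed by the inputs of (7.2) with $k=1$. The set $D$ starts empty and gains one uniformly random element at a time, until $|D|=N-1$. Each of these nodes has weight $1/(N-|D|)$, so the total weight is $\beta$.

The empty set is correct only at the root. A set containing $j$ is correct only at non-root nodes with $j\notin D$. The expected weight of these nodes is at most the probability that $j$ subsequently enters $D$ plus the probability that it is the last index left. This is at most $1$, so $p_1\le1/\beta$. $\square$

## 8. Tools for randomised general algorithms

The two statements in this section use nothing specific to the LASSO.

**Lemma 8.1.** *Let $\pi_0=0$. Let $\pi_1,\pi_2,\dots$ be non-negative functions on the subsets of $[N]$, each determined by a finite part of the representation. Suppose that, for every representation of every input in $\Omega_s$,*
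$$\sum_{i\ge1}\sum_S(\pi_i(S)-\pi_{i-1}(S))_+\le\beta .$$
*Then there is a one-shot algorithm that has output $S$ by stage $i$ with probability at least $\pi_i(S)/\beta$. In particular, if some algorithm converges on $\Omega_s$ with at most $R$ expected revisions, then $p_s\ge1/(1+R)$.*

*Proof.* Go through the pairs $(i,S)$ in order of increasing $i$. At each pair, let $\Delta=(\pi_i(S)-\pi_{i-1}(S))_+$, and let $\Sigma$ be the sum of the earlier values of $\Delta$. If $\Delta>0$, halt with output $S$ with probability $\Delta/(\beta-\Sigma)$. The unconditional probability of halting at this pair is $\Delta/\beta$. Summing over the stages up to $i$ proves the first claim.

For the second, let $\Gamma_i$ be the answer after $i$ approximations, with $\Gamma_0=\bot$, and put $\pi_i(S)=\mathbb P(\Gamma_i=S)$. Then
$$(\pi_i(S)-\pi_{i-1}(S))_+\le\mathbb P(\Gamma_i=S\ne\Gamma_{i-1}),$$
so we may take $\beta=1+R$. By convergence, $\pi_i(\Xi(\iota))\to1$. $\square$

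**Proposition 8.2.** *Consider a finite rooted tree, with a random path from the root to a leaf given by transition probabilities. Let each node $u$ carry a weight $c_u\ge0$, a non-empty set $\mathcal I_u\subseteq\Omega_s$ and a family $\mathcal A_u$ of subsets of $[N]$. Assume that*

- *(i) $\Xi(\iota)\subseteq\mathcal A_u$ for every $\iota\in\mathcal I_u$;*
- *(ii) $\mathcal I_u\subseteq\overline{\mathcal I_{u'}}$ for every child $u'$ of $u$;*
- *(iii) for every $u$ and $S$, on the path started at $u$, the expected total weight of the nodes $u'$ with $S\in\mathcal A_{u'}$ is at most $1$.*

*Then $1/p_s$ is at least the expected total weight $E$ of the path from the root.*

*Proof.* Let $\Gamma$ be a one-shot algorithm that succeeds with probability at least $p$ on $\Omega_s$, and let $\varepsilon>0$. We attach to each node $u$ an input $\iota_u\in\mathcal I_u$ and a sequence $\sigma_u$ that fits $\iota_u$, extends the sequence of the parent, and satisfies
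$$\mathbb P(\Gamma(\sigma_u)\in\mathcal A_u)\ge p-\varepsilon .$$
To do so, work down from the root, starting with the empty sequence. By (ii) and (E1), choose $\iota_u$ so that the parent's sequence fits it. By (E2) and (i), a sufficiently long extension of that sequence has the required property.

Draw the path independently of $\Gamma$. Let $G$ be the total weight of its nodes $u$ with $\Gamma(\sigma_u)\in\mathcal A_u$. Averaging first over $\Gamma$ gives $\mathbb E\,G\ge(p-\varepsilon)E$.

Now condition on $\Gamma$ and on the first node $u$ of the path with $\Gamma(\sigma_u)\ne\bot$. If there is no such node, then $G=0$. Otherwise the answer $S=\Gamma(\sigma_u)$ is the same at all later nodes, and the rest of the path has the law of the path started at $u$. By (iii), $\mathbb E\,G\le1$. Letting $\varepsilon\to0$ gives $pE\le1$. $\square$
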